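\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{center}
\large Algorithms for multiplication of $3\times3$ matrices \\
with Burichenko's group $S_4\times S_3$: \\
a short proof of the lower bound
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
Burichenko proved that no bilinear algorithm of length $\leq23$ for
multiplication of complex $3\times3$ matrices is invariant under a
certain group $G\cong S_4\times S_3$. His proof takes two articles
and rests on a list of 44 families of $G$-orbits. We give a short
self-contained proof, which uses two determinants and one binary
cubic form in place of this list. An additional argument shows that
the least length of a $G$-invariant algorithm is exactly $27$.

({\em MSC classification 68Q25, 20C}).
\end{abstract}

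{\bf 1. Introduction.} Laderman's algorithm [1] multiplies two
$3\times3$ matrices with $23$ multiplications, and Bl\"aser [2]
showed that a bilinear algorithm needs at least $19$. One can look
for short algorithms among those with a prescribed symmetry group;
see [3--6]. Burichenko [7, 8] examined one such group, isomorphic to
$S_4\times S_3$, and proved that it gives no algorithm as short as
Laderman's. The purpose of this article is to prove his theorem in a
simpler way.

We keep the notation of [7]. Let $M=M_3({\mathbb C})$, with matrix
units $e_{ij}$, and let
$$ {\mathcal T}=\sum_{1\leq i,j,k\leq3}e_{ij}\otimes e_{jk}\otimes e_{ki}
\in M\otimes M\otimes M. $$
Denote by $A\cong S_4$ the group of signed permutation $3\times3$
matrices of determinant $1$. It acts on $M$ by $a\cdot x=axa^{-1}$,
and on $M^{\otimes3}$ by acting on all three factors. The maps
$$ \rho(x\otimes y\otimes z)=y^t\otimes x^t\otimes z^t\,,\qquad
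\sigma(x\otimes y\otimes z)=z\otimes x\otimes y $$
generate a group $B\cong S_3$, which commutes with $A$. The group
$G=A\times B$ has order $144$ and fixes ${\mathcal T}$. An algorithm,
or {\em decomposition}, of length $l$ is a set of $l$ decomposable
tensors with sum ${\mathcal T}$. It is {\em $G$-invariant} if $G$
permutes these tensors.
\smallskip

{\bf Theorem 1} (Burichenko; [7], Theorem 1). {\em The tensor
${\mathcal T}$ has no $G$-invariant decomposition of length $\leq23$.}
\smallskip

The original proof has two parts. In [7] the subgroups of $G$ of
index $\leq18$ are enumerated, and the corresponding orbits on
decomposable tensors are arranged in a table of 44 families. In [8]
the table is used to reduce Theorem 1 to the unsolvability of a
number of polynomial systems.

We neither use nor reprove the table. We exhibit a determinant which
is nonzero on ${\mathcal T}$ but vanishes on all orbits of length
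$<18$. So a decomposition of length $\leq23$ consists of one orbit of
length $18$ and at most five further terms, and the factors of these
further terms are symmetric matrices. With the help of a second
determinant we then obtain an identity
$$ u^3=\lambda(u-v)\,\ell(u,v)^2+\mu(u+v)^3, $$
where $\ell$ is a linear form. Such an identity is impossible. The
complete proof is in Sections 2--4.

In the introduction of [7] it is asked whether there is a
$G$-invariant decomposition shorter than the standard one, which has
length $27$. Section 5, which is not needed for Theorem 1, answers
this question.
\smallskip

{\bf Theorem 2.} {\em The least length of a $G$-invariant
decomposition of ${\mathcal T}$ is $27$.}
\smallskip

Some ingredients are taken from earlier work. The idea of viewing the
factors of a tensor as semiinvariants of its stabilizer in $A$ comes
from [7], where the elementary facts of Section 2 can also be found
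in a more detailed form. Orbit sums are compared with ${\mathcal T}$
inside a space of invariants in [4, 5, 8]. Our two determinants are
coordinates of the skew-symmetric part of ${\mathcal T}$; the
splitting of cyclically invariant tensors into symmetric and
skew-symmetric parts is discussed in [6]. Apart from standard facts
about $S_4$ and rotations of three-dimensional space, everything we
need is proved below.
\medskip

{\bf 2. Stabilizers of decomposable tensors.} Consider the following
elements of $A$:
$$ c={\rm diag}(-1,-1,1),\qquad d={\rm diag}(1,-1,-1),$$
$$ \pi=e_{21}+e_{32}+e_{13},\qquad \tau=-e_{12}-e_{21}-e_{33}. $$
The elements $\pi$ and $\tau$ act on $M$ by the permutations $(123)$
and $(12)$ of the indices. Put
$$ C=\langle c,d\rangle,\qquad S_3=\langle\pi,\tau\rangle,\qquad
D_8=C\langle\tau\rangle,\qquad A_4=C\langle\pi\rangle. $$
The subgroups of $A$ of order $\geq5$ are $A$, $A_4$, and the
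conjugates of $S_3$ and $D_8$. Each of $S_3$ and $D_8$ is its own
normalizer in $A$. Every subgroup of order $4$ in $D_8$ contains $c$.
The kernel of any homomorphism from $A$ or $A_4$ to $B$ contains $C$.

A {\em semiinvariant} of a subgroup of $A$ is a common eigenvector of
its elements in $M$. Every semiinvariant of $C$ lies in one of the
four eigenspaces
$$ N_0=\langle e_{11},e_{22},e_{33}\rangle,\quad
N_1=\langle e_{23},e_{32}\rangle,\quad
N_2=\langle e_{31},e_{13}\rangle,\quad
N_3=\langle e_{12},e_{21}\rangle. $$
An element $s\in D_8\setminus C$ interchanges $e_{12}$ and $e_{21}$
up to a common sign. It also takes $e_{13},e_{31}$ to $e_{23},e_{32}$
up to a common sign. Hence every eigenvector $x\in M$ of $s$ satisfies
$$ x_{21}=\pm x_{12},\qquad
(x_{23},x_{32})\in{\mathbb C}\,(x_{13},x_{31}). \eqno (1)$$

Throughout, $w=x\otimes y\otimes z$ is a nonzero decomposable tensor,
and
$$ H={\rm St}_G(w),\qquad K=H\cap A,\qquad L=H\cap B. $$
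The two projections of $G$ embed $H/K$ in $B$ and $H/L$ in $A$. The
{\em factors} $x,y,z$ are determined by $w$ up to scalars, so they
are semiinvariants of $K$.
\smallskip

{\bf Lemma 3.} {\em If $\sigma\in L$, then the factors of $w$ are
proportional. If $L$ contains an involution, then one factor is
symmetric, and each of the other two is proportional to the transpose
of the other. In particular, if $L=B$, then all factors are
symmetric.}
\smallskip

{\bf Proof.} The first claim is clear. For the second we may take the
involution to be $\rho$. Then $y$ is proportional to $x^t$. Moving a
scalar to $z$, we get $y=x^t$, and now $\rho w=w$ gives $z^t=z$.
\hfill $\square$
\smallskip

{\bf Lemma 4.} {\em If $|K|\geq5$, then one of the following holds:

(a) $K\geq A_4$, and all factors of $w$ are diagonal;

(b) $|K|\leq8$, $H=K\times L$, and each factor is symmetric or
skew-symmetric.}
\smallskip

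{\bf Proof.} A semiinvariant of $A_4$ lies in $N_0$, because $\pi$
permutes $N_1,N_2,N_3$ cyclically. This gives (a). Otherwise we may
assume that $K=S_3$ or $K=D_8$. The projection of $H$ to $A$
normalizes $K$, so it equals $K$, and $H=K\times L$.

A semiinvariant $x$ of $S_3$ is multiplied by the same sign
$\varepsilon$ under all three transpositions of indices, whence
$x^t=\varepsilon x$. A semiinvariant of $D_8$ lies in $N_0$ or $N_3$,
since $\tau$ interchanges $N_1$ and $N_2$. In the second case apply
(1). \hfill $\square$
\smallskip

{\bf Corollary 5.} {\em If the orbit of $w$ has length $\leq5$, then
all factors of $w$ are symmetric. If it has length $\leq2$, they are
diagonal.}
\smallskip

{\bf Proof.} We have $|H|\geq29$, so $|K|\geq5$. In case (b) of
Lemma 4 we get $|L|\geq29/8>3$, so $L=B$ and Lemma 3 applies. If the
length is $\leq2$, then $|K|\geq12$ and we are in case (a).
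\hfill $\square$
\medskip

{\bf 3. Two determinants and a cubic form.} For $x\in M$ put
$$ x'=(x_{11}-x_{22},\ x_{12},\ x_{21}),\qquad
\overline x=(x_{23}-x_{32},\ x_{31}-x_{13},\ x_{12}-x_{21}). $$
Let $u,v$ be indeterminates. Define linear maps on $M^{\otimes3}$ by
\begin{eqnarray*}
\varphi(x\otimes y\otimes z) &=& \det(x',y',z'),\\
\Delta(x\otimes y\otimes z) &=& \det(\overline x,\overline y,\overline z),\\
F(x\otimes y\otimes z) &=&
(ux_{23}+vx_{32})(uy_{31}+vy_{13})(uz_{12}+vz_{21}).
\end{eqnarray*}
Among the terms of ${\mathcal T}$, only the cyclic shifts of
$e_{11}\otimes e_{12}\otimes e_{21}$ and
$e_{22}\otimes e_{21}\otimes e_{12}$ contribute to $\varphi$, and
only the six terms with distinct $i,j,k$ contribute to $\Delta$. Each
contribution is $1$. Only $e_{23}\otimes e_{31}\otimes e_{12}$
contributes to $F$. Thus
$$ \varphi({\mathcal T})=6,\qquad \Delta({\mathcal T})=6,\qquad
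F({\mathcal T})=u^3. \eqno (2)$$

Regarded as a column, $\overline x$ is the axial vector of the
skew-symmetric matrix $x-x^t$. Since $A\leq SO(3)$, we have
$\overline{a\cdot x}=a\overline x$ for $a\in A$. Also,
$\overline{x^t}=-\overline x$. Therefore $\Delta$ is $G$-invariant.
If $\Delta(w)\ne0$, then the factors of $w$ are independent and none
is symmetric, so $L=1$ by Lemma 3. The map $F$ is invariant under $d$
and under $\pi\sigma$, as is seen from its definition.
\smallskip

{\bf Proposition 6.} {\em If $\varphi(w)\ne0$, then the orbit of $w$
has length $\geq18$.}
\smallskip

{\bf Proof.} Since $\varphi(w)\ne0$, the factors are linearly
independent, they are not all diagonal, and they do not all have zero
diagonal. In particular, $\sigma\notin L$. Suppose that $|H|\geq9$.

If $|K|\geq5$, we are in case (b) of Lemma 4, and $L\ne1$. So $L$
contains an involution. By Lemma 3 one factor is proportional to the
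transpose of another. As these are symmetric or skew-symmetric, they
are proportional, a contradiction.

If $|K|\leq4$, then $|H/K|\geq3$, so $H$ contains an element
$a\sigma$ with $a\in A$. Then $\sigma$ normalizes $L$ without lying
in it, whence $L=1$. Thus $H$ projects isomorphically onto $A_4$ or
$A$. The kernel $K$ of the projection $H\to B$ therefore contains
$C$, and each factor lies in one of the spaces $N_k$. But
$a\sigma w=w$ shows that the factors are $A$-conjugate up to scalars.
So either all are diagonal or all have zero diagonal, again a
contradiction. \hfill $\square$
\smallskip

{\bf Proposition 7.} {\em Suppose that $\varphi(w)\ne0$,
$\Delta(w)\ne0$, and the orbit ${\mathcal O}$ of $w$ has length $18$.
Then there are $\lambda\in{\mathbb C}$ and a linear form $\ell$ such
that}
$$ \sum_{w_1\in{\mathcal O}}F(w_1)=\lambda(u-v)\,\ell(u,v)^2. $$

{\bf Proof.} First, $C\not\leq K$. Indeed, otherwise each factor lies
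in some $N_k$, with $k\ne0$ because $\Delta(w)\ne0$, and then
$\varphi(w)=0$. From now on we use only the conditions $C\not\leq K$
and $\Delta(w)\ne0$, which hold at every point of ${\mathcal O}$.

We have $|H|=8$ and $L=1$, so $H$ projects isomorphically onto a
Sylow 2-subgroup of $A$. That subgroup contains $C$, so $K\ne H$, and
the image of $H$ in $B$ has order $2$. Replacing $w$ by another point
of ${\mathcal O}$, we may assume that the two projections of $H$ are
$D_8$ and $\langle\rho\rangle$. Then $K$ has order $4$ and differs
from $C$. Hence $K$ contains $c$ and an element of $D_8\setminus C$,
but does not contain $d$. Consequently $d\rho\in H$. After moving a
scalar to $z$ we have
$$ y=d\cdot x^t,\qquad\mbox{in particular}\qquad
y_{31}=-x_{13},\quad y_{13}=-x_{31}. $$

The vectors $\overline x,\overline y,\overline z$ form a basis of
eigenvectors of the matrix $c$, whose eigenvalues are $-1,-1,1$.
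Since $y=d\cdot x^t$, the first two have the same eigenvalue. So
$c\cdot z=z$, that is, $z\in N_0+N_3$. As $\overline z\ne0$, relation
(1) gives $z_{21}=-z_{12}$. It also gives
$(x_{23},x_{32})=\kappa(x_{13},x_{31})$ for some
$\kappa\in{\mathbb C}$. Therefore
$$ F(w)=-\kappa z_{12}\,(u-v)(ux_{13}+vx_{31})^2. $$
Moreover, $F(\sigma w)=F(\sigma^2w)=0$, because $z$ has no components
in $N_1$ and $N_2$.

Finally, $G=\langle\pi,\sigma\rangle(D_8\times\langle\rho\rangle)$
and $D_8\times\langle\rho\rangle=H\cup dH$. So the $18$ points of
${\mathcal O}$ are
$$ (\pi\sigma)^i\sigma^jd^kw,\qquad 0\leq i,j\leq2,\quad k=0,1. $$
Since $F$ is invariant under $\pi\sigma$ and $d$, and $d$ commutes
with $\sigma$, the required sum equals $6F(w)$. \hfill $\square$
\medskip

{\bf 4. Proof of Theorem 1.} Let ${\mathcal P}$ be a $G$-invariant
decomposition of length $\leq23$; we may assume that its terms are
nonzero. By (2) it contains a term $w$ with $\varphi(w)\ne0$. The
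length of the orbit ${\mathcal O}$ of $w$ divides $144$, so by
Proposition 6 it is $18$. At most five terms remain, and by
Corollary 5 all their factors are symmetric. Hence
$$ \Delta(w_1)=0\quad\mbox{and}\quad F(w_1)\in{\mathbb C}\,(u+v)^3
\qquad\mbox{for all } w_1\in{\mathcal P}\setminus{\mathcal O}. \eqno (3)$$

By (2) and (3), $18\Delta(w)=\Delta({\mathcal T})\ne0$. So
Proposition 7 applies, and evaluating $F$ on ${\mathcal T}$ gives
$$ u^3-\mu(u+v)^3=\lambda(u-v)\,\ell(u,v)^2 $$
for some $\mu\in{\mathbb C}$. Setting $u=v=1$, we find $\mu=1/8$. The
left-hand side is then the product of the three pairwise
non-proportional linear forms $u-\omega(u+v)/2$, where $\omega^3=1$.
The right-hand side is zero or has a repeated factor. This
contradiction proves the theorem. \hfill $\square$
\medskip

{\bf 5. Proof of Theorem 2.} The standard decomposition
$\{e_{ij}\otimes e_{jk}\otimes e_{ki}\}$ is $G$-invariant and has
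length $27$. Suppose that ${\mathcal P}$ is a $G$-invariant
decomposition of length $\leq26$, with nonzero terms. By (2) and
Proposition 6 it contains an orbit ${\mathcal O}$ of length $18$ or
$24$ on which $\varphi$ is not identically zero.

We need some more functionals. For $\varepsilon=\pm1$ put
$p_\varepsilon(x)=x_{12}+\varepsilon x_{21}$, and consider
$$ x\otimes y\otimes z\ \mapsto\
m(x)p_\varepsilon(y)p_\varepsilon(z)+p_\varepsilon(x)m(y)p_\varepsilon(z)
+p_\varepsilon(x)p_\varepsilon(y)m(z). $$
Call this functional $\alpha_\varepsilon$ when $m(x)=x_{11}+x_{22}$,
and $\beta_\varepsilon$ when $m(x)=x_{33}$. Then
$$ \alpha_\varepsilon({\mathcal T})=6\varepsilon,\qquad
\beta_\varepsilon({\mathcal T})=0. \eqno (4)$$
The functionals $\varphi$, $\alpha_\varepsilon$, $\beta_\varepsilon$
are invariant under $c,d,\tau,\rho,\sigma$, and so under
$D_8\times B$.

Say that $w$ is {\em of the first kind} if each of its factors has a
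nonzero diagonal entry. This property depends only on the orbit
of~$w$.
\smallskip

{\bf Lemma 8.} {\em Let $w$ be of the first kind, and let $8$ divide
$|H|$. Then $K\cap C$ is nontrivial and fixes every factor of $w$.
Moreover, $\Delta(w)=0$ and $F(w)=0$.}
\smallskip

{\bf Proof.} The order of $K$ is divisible by $4$, while $|A/C|=6$.
So $K\cap C\ne1$. The elements of $C$ do not change diagonal entries,
so $K\cap C$ acts on each factor with eigenvalue $1$. Thus all three
factors lie in $N_0+N_k$ for the same $k$, and the last claim follows.
\hfill $\square$
\smallskip

{\em Case 1: $|{\mathcal O}|=18$, and ${\mathcal O}$ is not of the
first kind.} The functional
$$ \psi(x\otimes y\otimes z)=x_{11}y_{11}z_{11}-x_{11}y_{22}z_{33} $$
vanishes on ${\mathcal O}$, but $\psi({\mathcal T})=1$. So
$\psi(w_1)\ne0$ for some $w_1\in{\mathcal P}\setminus{\mathcal O}$.
This $w_1$ is of the first kind, and its orbit ${\mathcal O}_1$ has
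length $\leq8$.

If $|{\mathcal O}_1|$ were prime to $3$, then $w_1$ would be fixed by
a Sylow 3-subgroup of $G$, that is, by $\sigma$ and by an element
$a\in A$ of order $3$. Then $w_1=x^{\otimes3}$, where $x$ is an
eigenvector of $a$. The diagonal of $x$ would be a multiple of
$(1,\omega,\omega^2)$ with $\omega^3=1$, giving $\psi(w_1)=0$.

Hence $|{\mathcal O}_1|$ is $3$ or $6$, and $\Delta$ and $F$ vanish
on ${\mathcal O}_1$ by Lemma 8. At most five terms lie outside
${\mathcal O}\cup{\mathcal O}_1$, and their factors are symmetric by
Corollary 5. So (3) holds, and the last paragraph of Section 4 gives
a contradiction.
\smallskip

{\em Case 2: $|{\mathcal O}|=18$, and ${\mathcal O}$ is of the first
kind.} By Lemma 8, $\Delta$ vanishes on ${\mathcal O}$. So
$\Delta(w_1)\ne0$ for some $w_1\in{\mathcal P}\setminus{\mathcal O}$.
The stabilizer of $w_1$ has order $\geq18$ and meets $B$ trivially.
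Hence it projects isomorphically onto $A$, and contains $C$. So the
orbit of $w_1$ has length $6$, and each factor of $w_1$ lies in some
$N_k$, with $k\ne0$ since $\Delta(w_1)\ne0$. At most two terms
remain, and their factors are diagonal by Corollary 5. Thus both
functionals $\alpha_\varepsilon$ vanish on
${\mathcal P}\setminus{\mathcal O}$.

Choose $w\in{\mathcal O}$ with $K\leq D_8$. Since $|K|\geq4$, we have
$c\in K$, so the factors of $w$ lie in $N_0+N_3$ by Lemma 8. If
$K=C$, all factors in ${\mathcal O}$ are diagonal and $\varphi$
vanishes on ${\mathcal O}$, which is not so. Therefore $K$ contains
an element of $D_8\setminus C$. By (1), each factor of $w$ is
annihilated by $p_1$ or by $p_{-1}$. For some $\varepsilon$, then,
$p_\varepsilon$ annihilates two factors, and $\alpha_\varepsilon(w)=0$.

It follows that $\alpha_\varepsilon(gw)=0$ for $g\in D_8\times B$.
For any other $g\in G$ the factors of $gw$ lie in $N_0+N_1$ or
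$N_0+N_2$, and again $\alpha_\varepsilon(gw)=0$. So
$\alpha_\varepsilon({\mathcal T})=0$, contrary to (4).
\smallskip

{\em Case 3: $|{\mathcal O}|=24$.} At most two terms lie outside
${\mathcal O}$, and their factors are diagonal. So $\Delta$,
$\varphi$, $\alpha_\varepsilon$, $\beta_\varepsilon$ vanish on them.
In particular, $\Delta\ne0$ on ${\mathcal O}$, and we may choose
$w\in{\mathcal O}$ such that $H$ projects isomorphically onto
$S_3=\langle\pi,\tau\rangle$. Then $G=(D_8\times B)H$, so $\varphi$,
$\alpha_\varepsilon$, $\beta_\varepsilon$ are constant on
${\mathcal O}$. By (2) and (4),
$$ \varphi(w)\ne0,\qquad \alpha_\varepsilon(w)\ne0,\qquad
\beta_\varepsilon(w)=0\qquad(\varepsilon=\pm1). $$

If $\tau\in K$, then $K=S_3$, since $K$ is normal in $S_3$. In that
case each factor has three equal diagonal entries, and $\varphi(w)=0$.
Hence $H$ contains the product of $\tau$ and an involution of $B$.
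Applying a power of $\sigma$ to $w$, we may assume that
$\tau\rho\in H$. After moving a scalar to $z$ we have
$y=\tau\cdot x^t$ and $z=\tau\cdot z^t$. The map
$x\mapsto\tau\cdot x^t$ preserves the entries $x_{12},x_{21},x_{33}$
and interchanges $x_{11}$ with $x_{22}$. So
$p_\varepsilon(y)=p_\varepsilon(x)$, and this number is nonzero
because $\alpha_\varepsilon(w)\ne0$. Furthermore,
\begin{eqnarray*}
\varphi(w) &=& 2(x_{11}-x_{22})(x_{12}z_{21}-x_{21}z_{12}),\\
\beta_\varepsilon(w) &=& p_\varepsilon(x)
\bigl(2x_{33}\,p_\varepsilon(z)+z_{33}\,p_\varepsilon(x)\bigr).
\end{eqnarray*}
The two equations $\beta_\varepsilon(w)=0$ now give
$$ 2x_{33}(z_{12},z_{21})+z_{33}(x_{12},x_{21})=0. $$
The two vectors here are independent, since $\varphi(w)\ne0$.
Therefore $x_{33}=y_{33}=z_{33}=0$.

But $H$ also contains an element $\pi b$ with $b\in B$. It permutes
the factors, possibly transposes them, and shifts the indices
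cyclically. So all diagonal entries of all three factors vanish, and
$\varphi(w)=0$. This contradiction completes the proof of Theorem 2.
\hfill $\square$
\medskip

\begin{center}\textbf{References}\end{center}
\medskip

1. Laderman J.D., A noncommutative algorithm for multiplying
$3\times3$ matrices using 23 multiplications // Bull. Amer. Math.
Soc. 82 (1976), 126--128.

2. Bl\"aser M., On the complexity of the multiplication of matrices
of small formats // J. Complexity 19 (2003), 43--60.

3. Burichenko V.P., On symmetries of the Strassen algorithm //
arXiv: 1408.6273, 2014.

4. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The
geometry of rank decompositions of matrix multiplication I:
$2\times2$ matrices // Experimental Mathematics 28:3 (2019), 322--327.

5. Grochow J.A., Moore C., Matrix multiplication algorithms from
group orbits // arXiv: 1612.01527, 2016.

6. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry
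of rank decompositions of matrix multiplication II: $3\times3$
matrices // J. Pure Appl. Algebra 223:8 (2019), 3205--3224.

7. Burichenko V.P., Non-existence of a short algorithm for
multiplication of $3\times3$ matrices with group $S_4\times S_3$ //
Trudy Instituta Matematiki 30:1--2 (2022), 99--116. See also arXiv:
2211.03404.

8. Burichenko V.P., Non-existence of a short algorithm for
multiplication of $3\times3$ matrices whose group is $S_4\times S_3$,
II // Trudy Instituta Matematiki 31:1 (2023), 101--111. See also
arXiv: 2211.04032.

\end{document}
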